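# Proximal normals and hidden convexity in the optimal control of the obstacle problem with $H^{-1}$ controls

Claude

*Autonomous unpublished manuscript*

We determine the proximal normal cone to the complementarity set of the obstacle problem in $H_0^1(\Omega)\times H^{-1}(\Omega)$ in dimension $d\ge2$. It is the cone of classical Karush-Kuhn-Tucker (KKT) multipliers and, except at the origin, it is strictly smaller than the cone of strong stationarity. For $d\ge 2$ and unconstrained controls in $H^{-1}(\Omega)$, we obtain two further results. If the objective has a locally Lipschitz derivative, every local minimizer is a KKT point. If the objective is the sum of an $H^{-1}$ Tikhonov term and a convex, weakly sequentially continuous functional, then an explicit convex program yields the optimal value, every local minimizer is global, and all non-empty strict sublevel sets are contractible. The formula for the cone and the global optimality of local minimizers fail for $d=1$.

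**Keywords:** obstacle problem, proximal normal cone, KKT conditions, convex relaxation, global optimality

**MSC:** 49K20, 49J45, 49J52, 90C33

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a non-empty, bounded, open set and let $f\in H^{-1}(\Omega)$. This paper is concerned with the problem

$$
\begin{aligned}
\text{minimize}\quad & J(y,u)\\
\text{w.r.t.}\quad & (y,u,\lambda)\in H_0^1(\Omega)\times H^{-1}(\Omega)\times H^{-1}(\Omega)\\
\text{such that}\quad & (y,\lambda)\in\mathbb K,\qquad -\Delta y+\lambda=u+f,
\end{aligned}\tag{1.1}
$$

in which the obstacle problem enters through the complementarity set

$$
\mathbb K:=\{(y,\lambda)\in H_0^1(\Omega)\times H^{-1}(\Omega)\mid y\ge0,\ \lambda\le0,\ \langle\lambda,y\rangle=0\}.\tag{1.2}
$$

For differentiable $J$, an optimality system at a feasible point $(\bar y,\bar u,\bar\lambda)$ consists of

$$
J_y(\bar y,\bar u)+\nu-\Delta p=0,\qquad J_u(\bar y,\bar u)-p=0\tag{1.3}
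$$

and the requirement that $(\nu,-p)$ belongs to some set of admissible multipliers.

Such sets are compared in [Harder, G. Wachsmuth, 2018a, Section 5], where they are also matched with the normal cones to $\mathbb K$. The Clarke normal cone gives weak stationarity, the Fréchet normal cone gives strong stationarity, and strong limits of Fréchet normals give M-stationarity. The smallest of the classical cones, the proximal normal cone, does not appear there. This suggests a question: *which optimality system belongs to the proximal normal cone of $\mathbb K$?*

For the standard complementarity set in finite dimensions, proximal and Fréchet normals coincide, so nothing new arises. The same holds for the second-order cone, see [Ye, Zhou, 2017]. For $\mathbb K$ the answer is different. Given $\beta\ge0$, we put

$$
\mathcal N^\beta_{\mathbb K}(\bar y,\bar\lambda):=\bigl\{(\nu,w)\in H^{-1}(\Omega)\times H_0^1(\Omega)\bigm| \nu+\beta\bar\lambda\le0,\ w+\beta\bar y\ge0,\ \langle\nu,\bar y\rangle=\langle\bar\lambda,w\rangle=0\bigr\}.\tag{1.4}
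$$

With this set, (1.3) becomes the classical KKT system, and $\beta$ is the multiplier of the scalar constraint $-\langle\lambda,y\rangle=0$. For $d\ge2$ we prove the following.

- The proximal normal cone is the union of the sets (1.4), and $\beta$ is exactly the constant in the proximal inequality (Theorem 4.2). The cone is strictly smaller than that of strong stationarity unless $(\bar y,\bar\lambda)=(0,0)$ (Theorem 4.4).
- If $J'$ is locally Lipschitz, every local minimizer of (1.1) is a KKT point. No smaller set of multipliers works for all such $J$ (Corollary 4.3).
- Suppose that
$$
J(y,u)=j(y,u)+\frac\alpha2\|u\|_{H^{-1}(\Omega)}^2,\tag{1.5}
$$
where $\alpha>0$ and $j:H_0^1(\Omega)\times H^{-1}(\Omega)\to\mathbb R$ is convex and weakly sequentially continuous. Then
$$
\text{minimize}\quad J(y,u)-2\alpha\langle\lambda,y\rangle\quad\text{such that}\quad y\ge0,\ \lambda\le0,\ -\Delta y+\lambda=u+f\tag{1.6}
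$$
is a convex program with the same optimal value as (1.1). Every local minimizer of (1.1) is global, and the non-empty strict sublevel sets are contractible. For differentiable $j$, the KKT system with $\beta=2\alpha$ is necessary and sufficient for optimality (Theorem 5.3).

No sign or smallness condition on the data is needed. The class (1.5) contains $L^2$ tracking with energy regularization, as well as control by an obstacle with $H_0^1$ cost. Both problems have at most one local minimizer, and both may have none (Section 5.3).

In contrast to [Harder, G. Wachsmuth, 2018a], the controls in (1.1) are unconstrained and range over $H^{-1}(\Omega)$, the control space used in [Outrata, Jarušek, Stará, 2011]. Local optimality refers to this norm. The results on the cones do not depend on the control space, but the necessity of the KKT conditions does (Section 6.2).

The earlier work on (1.4) concerns failure of necessity on the one hand and sufficiency on the other. Strong stationarity goes back to [Mignot, 1976]. The KKT conditions are in general stronger [G. Wachsmuth, 2015], and they may fail for $L^2$ controls [Bergounioux, Mignot, 2000]. Inequalities of the type (1.4) serve as sufficient conditions for local or global optimality under $L^2$ regularization in [Kunisch, D. Wachsmuth, 2012], [Ahmad Ali, Deckelnick, Hinze, 2020, Theorem 3.2] and [Christof, G. Wachsmuth, 2021, Theorem 3.3]. These results are the closest to ours, and the easy implication in Theorem 4.2 is their argument. The last paper also gives a convex reformulation for subharmonic obstacles. To our knowledge, the necessity of (1.4) in the energy space and the relaxation (1.6) are new.

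Our main tool is the corrector of [Cioranescu, Murat, 1997]. In [Harder, G. Wachsmuth, 2018b; Rauls, G. Wachsmuth, 2020], homogenization produces oscillating multipliers and derivatives. We apply it to the pair $(y,\lambda)$ itself and compute the exact energy of the oscillation. Related convexification effects are known for Dirichlet shape optimization with non-negative data [Chipot, Dal Maso, 1992] and for integral functionals on Lebesgue spaces [Giner, 1995].

Section 2 collects notation, and Section 3 contains the approximation theorem on which the main results rest. The proximal normal cone is treated in Section 4 and the convex relaxation in Section 5. Section 6 gives counterexamples for $d=1$ and for $L^2$ regularization.

## 2 Notation and preliminaries

The space $H_0^1(\Omega)$ carries the norm $\|\nabla y\|_{L^2(\Omega)}$ and $H^{-1}(\Omega)$ carries the dual norm. Thus $-\Delta$ is the Riesz isometry, and we write $R:=(-\Delta)^{-1}$. Elements of
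$$
Z:=H_0^1(\Omega)\times H^{-1}(\Omega),\qquad \|z\|^2:=\|y\|^2+\|\lambda\|^2,
$$
are written as $z=(y,\lambda)$, $\bar z=(\bar y,\bar\lambda)$, and so on. Norms without an index refer to these three spaces. The dual $Z^\star$ consists of the pairs $(\nu,w)\in H^{-1}(\Omega)\times H_0^1(\Omega)$, which act by $\langle\nu,y\rangle+\langle\lambda,w\rangle$. Open balls are denoted by $B_r(\cdot)$.

Let $K$ be the cone of non-negative functions in $H_0^1(\Omega)$ and $K^\circ$ its polar cone, so that $\lambda\le0$ means $\lambda\in K^\circ$. Every $\xi\in-K^\circ$ is a locally finite Borel measure which vanishes on sets of capacity zero. Moreover, the quasi-continuous representative of $v\in H_0^1(\Omega)$ is $\xi$-integrable and $\langle\xi,v\rangle=\int_\Omega v\,\mathrm d\xi$, see [Harder, G. Wachsmuth, 2018a, Lemma 3.5].

**The complementarity gap.** We define
$$
\mathbb D:=K\times K^\circ,\qquad q(z):=-\langle\lambda,y\rangle,\qquad Tz:=-\Delta y-\lambda .
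$$
Then $q\ge0$ on $\mathbb D$ and $\mathbb K=\{z\in\mathbb D\mid q(z)=0\}$. Note that $T$ differs from the operator in the state equation by the sign of $\lambda$. For all $z\in Z$,
$$
\|Tz\|^2=\|z\|^2+2q(z),\qquad \|{-\Delta y}+\lambda\|^2=\|z\|^2-2q(z).\tag{2.1}
$$
For $z,\bar z\in\mathbb K$ we have
$$
0\le-\langle\bar\lambda,y\rangle-\langle\lambda,\bar y\rangle=\langle\lambda-\bar\lambda,y-\bar y\rangle\le\tfrac12\|z-\bar z\|^2.\tag{2.2}
$$
For each $v\in H^{-1}(\Omega)$, the obstacle problem has a unique solution, that is, there is exactly one $\Pi(v)=(y,\lambda)\in\mathbb K$ with $-\Delta y+\lambda=v$. By (2.1) and (2.2), $\Pi$ is non-expansive. Hence $\Pi:H^{-1}(\Omega)\to\mathbb K$ is a homeomorphism, and $\pi(z):=\Pi(-\Delta y+\lambda)$ is a Lipschitz retraction of $Z$ onto $\mathbb K$.

After elimination of $u$, problem (1.1) is the minimization of
$$
\Phi(z):=J(y,-\Delta y+\lambda-f)\tag{2.3}
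$$
over $\mathbb K$, and (1.3) says that $(\nu,-p)=-\Phi'(\bar z)$.

**Normal cones.** Let $\bar z\in\mathbb K$. The normal cone to the convex set $\mathbb D$ is $\mathcal N_{\mathbb D}(\bar z)=(K^\circ\cap\bar y^\perp)\times(K\cap\bar\lambda^\perp)$. Since $q'(\bar z)=-(\bar\lambda,\bar y)$, we can write (1.4) as
$$
\mathcal N^\beta_{\mathbb K}(\bar z)=\mathcal N_{\mathbb D}(\bar z)+\beta\,q'(\bar z).\tag{2.4}
$$
These sets increase with $\beta$, and their union is denoted by $\mathcal N^{\rm KKT}_{\mathbb K}(\bar z)$.

The proximal normal cone $\mathcal N^{\rm prox}_{\mathbb K}(\bar z)$ consists of all $\eta\in Z^\star$ for which there is $\beta\ge0$ such that
$$
\langle\eta,z-\bar z\rangle\le\frac\beta2\|z-\bar z\|^2\tag{2.5}
$$
holds for all $z\in\mathbb K$ near $\bar z$, see [Clarke et al., 1998, Chapter 1].

Let $\mathcal R_K(\bar y)=K+\mathbb R\bar y$ be the radial cone, $\mathcal T_K(\bar y)$ its closure, and $\mathcal K:=\mathcal T_K(\bar y)\cap\bar\lambda^\perp$ the critical cone. Strong stationarity is defined by
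$$
\mathcal N^{\rm strong}_{\mathbb K}(\bar z):=\mathcal K^\circ\times\mathcal K .
$$
By [Mignot, 1976, Théorème 3.2], $K$ is polyhedric, which means that $\mathcal R_K(\bar y)\cap\bar\lambda^\perp$ is dense in $\mathcal K$.

## 3 Approximation by complementary pairs

In this section we show that, for $d\ge2$, every $z\in\mathbb D$ is the weak limit of a sequence in $\mathbb K$ along which $T$ converges strongly. We keep track of parameters, since this is needed for the topology of the sublevel sets.

### 3.1 Correctors

The following lemma is a version of the construction in [Cioranescu, Murat, 1997] with a variable density.

**Lemma 3.1.** Let $d\ge2$, let $E\subset\Omega$ be compact and let $0<h<\operatorname{dist}(E,\partial\Omega)/\sqrt d$. To each non-negative $\mu\in L^2(\Omega)$ vanishing outside $E$ one can assign a Lipschitz function $\theta_h\in H_0^1(\Omega)$ and measures $\gamma_h,\sigma_h\in-K^\circ$ with the following properties.

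(a) We have $0\le\theta_h\le1$ and $-\Delta\theta_h=\gamma_h-\sigma_h$, and $\gamma_h$ is concentrated on $\{\theta_h=1\}$.

(b) We have $\|\theta_h\|_{L^2(\Omega)}^2\le h^2\|\mu\|_{L^1(\Omega)}$ and $\|\sigma_h-\mu\|\le C_d\,h\,\|\mu\|_{L^2(\Omega)}$, where $C_d$ depends only on $d$.

(c) For fixed $h$, both $\theta_h\in H_0^1(\Omega)$ and $\gamma_h\in H^{-1}(\Omega)$ depend continuously on $\mu\in L^2(\Omega)$.

*Proof.* Consider a cubic grid of mesh size $h$, and let $Q_i$ be those of its open cubes which meet $E$. They are contained in $\Omega$ and cover $E$ up to a null set. Let $U_i$ be the ball of radius $h/4$ concentric with $Q_i$. Let $G_i$ be the Green function of $-\Delta$ on $U_i$ with pole at the center, extended by zero. It is radial and decreasing, it is unbounded because $d\ge2$, and
$$
\int_\Omega G_i\,\mathrm dx=\frac{(h/4)^2}{2d}\le h^2 .
$$

For $m>0$ we set $\theta_{i,m}:=\min(1,mG_i)$. This function is Lipschitz, and $D_{i,m}:=\{\theta_{i,m}=1\}$ is a closed ball of positive radius in $U_i$. Let $\gamma_{i,m}$ and $\sigma_i$ be the uniform probability measures on $\partial D_{i,m}$ and $\partial U_i$, respectively. They belong to $-K^\circ$ by the trace theorem. The flux of $-\nabla G_i$ through each concentric sphere in $U_i$ equals one, so integration in polar coordinates gives
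$$
-\Delta\theta_{i,m}=m\,(\gamma_{i,m}-\sigma_i).\tag{3.1}
$$
For $m=0$ we put $\theta_{i,0}:=0$ and $\gamma_{i,0}:=0$. With $m_i:=\int_{Q_i}\mu\,\mathrm dx$, we define
$$
\theta_h:=\sum_i\theta_{i,m_i},\qquad\gamma_h:=\sum_im_i\gamma_{i,m_i},\qquad\sigma_h:=\sum_im_i\sigma_i .
$$

(a): This follows from (3.1), since the balls $U_i$ are disjoint.

(b): The first estimate follows from $\theta_h^2\le\theta_h\le\sum_im_iG_i$. For the second, the Poincaré and trace inequalities on the unit cube yield, after scaling,
$$
\Bigl\|v-\int v\,\mathrm d\sigma_i\Bigr\|_{L^2(Q_i)}\le C_d\,h\,\|\nabla v\|_{L^2(Q_i)}\qquad\forall v\in H^1(Q_i).
$$
Hence, for $v\in H_0^1(\Omega)$,
$$
|\langle\mu-\sigma_h,v\rangle|=\Bigl|\sum_i\int_{Q_i}\mu\,\Bigl(v-\int v\,\mathrm d\sigma_i\Bigr)\,\mathrm dx\Bigr|\le C_d\,h\,\|\mu\|_{L^2(\Omega)}\|v\|.
$$

(c): Let $0<m'\le m$. Then $\theta_{i,m}=1$ on $D_{i,m'}$ and $\theta_{i,m}=0$ on $\partial U_i$. Thus (3.1) gives $(\theta_{i,m'},\theta_{i,m})_{H_0^1(\Omega)}=m'$, which also holds for $m'=0$. Consequently,
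$$
\|\theta_{i,m}-\theta_{i,m'}\|^2=m-m' .
$$
Since each $m_i$ is continuous in $\mu$, so are $\theta_h$, $\sigma_h$ and $\gamma_h=\sigma_h-\Delta\theta_h$. ∎

### 3.2 Recovery sequences

**Theorem 3.2.** Let $d\ge2$, let $P$ be a compact metric space and let $z:P\to\mathbb D$ be continuous. For each $\varepsilon>0$ there is a continuous map $\tilde z:P\to\mathbb K$ with
$$
\|\tilde y(t)-y(t)\|_{L^2(\Omega)}+\|T\tilde z(t)-Tz(t)\|\le\varepsilon\qquad\forall t\in P.
$$

*Proof.* We first reduce to smooth functions. The cone $C_c^\infty(\Omega)_+$ is dense in $K$. The polar of $-C_c^\infty(\Omega)_+\subset H^{-1}(\Omega)$ is $K$, so this cone is dense in $K^\circ$ by the bipolar theorem. Using a finite partition of unity $\{\chi_k\}$ on $P$, we can therefore approximate $z$, uniformly in the norm of $Z$, by maps
$$
t\mapsto\sum_k\chi_k(t)\,(y_k,-\xi_k),\qquad y_k,\xi_k\in C_c^\infty(\Omega)_+ .
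$$
Let $E\subset\Omega$ be a non-empty compact set containing the supports of all $\xi_k$. By adding a small multiple of a cut-off function to each $y_k$, we achieve $y_k\ge\delta$ on $E$ for some $\delta>0$. It suffices to prove the theorem for a map $z$ of this form.

Define $\mu(t):=-\lambda(t)/y(t)$ on $E$ and $\mu(t):=0$ elsewhere. Then $\mu(t)\ge0$ and $\lambda(t)=-y(t)\mu(t)$, and $\mu:P\to L^\infty(\Omega)$ is continuous. For small $h$ we apply Lemma 3.1 to $\mu(t)$. Suppressing $t$, we set
$$
y_h:=y\,(1-\theta_h),\qquad\lambda_h:=-y\,\gamma_h .
$$
By Lemma 3.1 (a), we have $y_h\ge0$, $\lambda_h\le0$ and
$$
\langle\lambda_h,y_h\rangle=-\int_\Omega y^2(1-\theta_h)\,\mathrm d\gamma_h=0 .
$$
Thus $z_h:=(y_h,\lambda_h)$ takes values in $\mathbb K$. It is continuous in $t$ by Lemma 3.1 (c).

The product rule gives
$$
\Delta(y\theta_h)=y\,(\sigma_h-\gamma_h)+2\operatorname{div}(\theta_h\nabla y)-\theta_h\Delta y .
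$$
Hence the measure $\gamma_h$ cancels in
$$
Tz_h-Tz=\Delta(y\theta_h)+y\gamma_h-y\mu=y\,(\sigma_h-\mu)+2\operatorname{div}(\theta_h\nabla y)-\theta_h\Delta y .
$$
The functions $y(t)$ are bounded in $W^{2,\infty}(\Omega)$ uniformly in $t$. Therefore
$$
\|y_h-y\|_{L^2(\Omega)}+\|Tz_h-Tz\|\le C\bigl(\|\sigma_h-\mu\|+\|\theta_h\|_{L^2(\Omega)}\bigr)
$$
with $C$ independent of $t$ and $h$. By Lemma 3.1 (b), the right-hand side is $O(h)$ uniformly in $t$. We take $\tilde z:=z_h$ with $h$ small. ∎

**Definition 3.3.** A *recovery sequence* for $z\in\mathbb D$ is a sequence $\{z_n\}\subset\mathbb K$ with $y_n\to y$ in $L^2(\Omega)$ and $Tz_n\to Tz$ in $H^{-1}(\Omega)$.

For $d\ge2$, Theorem 3.2 with a one-point space $P$ provides a recovery sequence for every $z\in\mathbb D$.

**Lemma 3.4.** Let $\{z_n\}$ be a recovery sequence for $z\in\mathbb D$. Then $z_n\rightharpoonup z$ in $Z$ and
$$
\|z_n-\hat z\|^2\to\|z-\hat z\|^2+2q(z)\qquad\forall\hat z\in Z.\tag{3.2}
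$$
In particular, $z_n\to z$ if $z\in\mathbb K$.

*Proof.* By (2.1), $\|z_n\|^2=\|Tz_n\|^2\to\|Tz\|^2=\|z\|^2+2q(z)$. Thus $\{y_n\}$ is bounded in $H_0^1(\Omega)$, which gives $y_n\rightharpoonup y$ and $\lambda_n=-\Delta y_n-Tz_n\rightharpoonup\lambda$. Expanding the square yields (3.2). ∎

The excess $2q(z)$ is the smallest possible one. Indeed, by (2.1) and weak lower semicontinuity of $\|T\cdot\|$, every sequence in $\mathbb K$ with weak limit $z$ satisfies $\liminf_n\|z_n\|^2\ge\|z\|^2+2q(z)$.

For $\bar z\in\mathbb K$ and $r\in(0,\infty]$ we introduce
$$
\mathbb D_r(\bar z):=\{z\in\mathbb D\mid\|z-\bar z\|^2+2q(z)<r^2\}\subset B_r(\bar z).
$$
This is a neighborhood of $\bar z$ in $\mathbb D$, because $q$ is continuous and $q(\bar z)=0$. By (3.2), a recovery sequence for a point of $\mathbb D_r(\bar z)$ eventually lies in $\mathbb K\cap B_r(\bar z)$. Hence recovery sequences can be used to test local optimality, although they converge only weakly.

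## 4 The proximal normal cone in dimension $d\ge2$

### 4.1 Exact penalization and KKT multipliers

**Theorem 4.1.** Let $d\ge2$, $\bar z\in\mathbb K$ and $r\in(0,\infty]$. Let $F:B_r(\bar z)\to\mathbb R$ be Fréchet differentiable, with $F'$ Lipschitz with constant $\beta\ge0$. If $\bar z$ minimizes $F$ on $\mathbb K\cap B_r(\bar z)$, then it minimizes $F+\beta q$ on $\mathbb D_r(\bar z)$, and $-F'(\bar z)\in\mathcal N^\beta_{\mathbb K}(\bar z)$.

*Proof.* Let $\{z_n\}$ be a recovery sequence for $z\in\mathbb D_r(\bar z)$. For large $n$,
$$
F(\bar z)\le F(z_n)\le F(z)+\langle F'(z),z_n-z\rangle+\frac\beta2\|z_n-z\|^2 .
$$
By Lemma 3.4, the right-hand side tends to $F(z)+\beta q(z)$. This proves the first claim. In particular, $\bar z$ is a local minimizer of $F+\beta q$ on the convex set $\mathbb D$. Hence $-F'(\bar z)-\beta q'(\bar z)\in\mathcal N_{\mathbb D}(\bar z)$, and (2.4) gives the second claim. ∎

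We can now answer the question from the introduction.

**Theorem 4.2.** Let $d\ge2$, $\bar z\in\mathbb K$, $\eta\in Z^\star$ and $\beta\ge0$. The following are equivalent.

(a) Inequality (2.5) holds for all $z\in\mathbb K$ near $\bar z$.

(b) Inequality (2.5) holds for all $z\in\mathbb K$.

(c) $\eta\in\mathcal N^\beta_{\mathbb K}(\bar z)$.

In particular,
$$
\mathcal N^{\rm prox}_{\mathbb K}(\bar z)=\mathcal N^{\rm KKT}_{\mathbb K}(\bar z).
$$

*Proof.* "(a)⇒(c)": Apply Theorem 4.1 to $F(z)=\frac\beta2\|z-\bar z\|^2-\langle\eta,z-\bar z\rangle$.

"(c)⇒(b)": For $z\in\mathbb K$, (2.4) and (2.2) yield
$$
\langle\eta,z-\bar z\rangle\le\beta\,\langle q'(\bar z),z-\bar z\rangle=-\beta\bigl(\langle\bar\lambda,y\rangle+\langle\lambda,\bar y\rangle\bigr)\le\frac\beta2\|z-\bar z\|^2 .
$$

"(b)⇒(a)" is trivial. ∎

**Corollary 4.3.** Let $d\ge2$ and let $(\bar y,\bar u,\bar\lambda)$ be feasible for (1.1).

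(a) If this point is a local minimizer and $J$ has a Lipschitz derivative near $(\bar y,\bar u)$, then (1.3) holds with $(\nu,-p)\in\mathcal N^{\rm KKT}_{\mathbb K}(\bar z)$.

(b) For every $\eta\in\mathcal N^{\rm KKT}_{\mathbb K}(\bar z)$ there is a continuous, strongly convex, quadratic $J$ for which this point is the unique global minimizer and (1.3) forces $(\nu,-p)=\eta$.

*Proof.* Part (a) is Theorem 4.1 for the function $\Phi$ from (2.3). For (b), let $\eta\in\mathcal N^\beta_{\mathbb K}(\bar z)$. The change of variables in (2.3) is an affine isomorphism, so we may define $J$ by
$$
\Phi(z)=\frac{\beta+1}2\|z-\bar z\|^2-\langle\eta,z-\bar z\rangle .
$$
Then $-\Phi'(\bar z)=\eta$, and Theorem 4.2 gives $\Phi(z)\ge\frac12\|z-\bar z\|^2$ on $\mathbb K$. ∎

If $J$ is continuous on $H_0^1(\Omega)\times H^{-1}(\Omega)$, a global minimizer among all controls in $L^2(\Omega)$ solves (1.1) by density. Thus part (a) also applies to such minimizers.

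### 4.2 Comparison with strong stationarity

The cones of weak, C-, M- and strong stationarity coincide if the biactive set has capacity zero, see [Harder, G. Wachsmuth, 2018a, Theorem 5.7]. The gap between proximal and strong stationarity does not depend on the biactive set.

**Theorem 4.4.** Let $d\ge2$ and $\bar z\in\mathbb K$. Then $\mathcal N^{\rm prox}_{\mathbb K}(\bar z)$ is a dense subset of $\mathcal N^{\rm strong}_{\mathbb K}(\bar z)$. The two cones are equal if and only if $\bar z=0$.

*Proof.* Since the sets (1.4) increase with $\beta$, Theorem 4.2 gives $\mathcal N^{\rm prox}_{\mathbb K}(\bar z)=C_1\times C_2$ with
$$
C_1:=(K^\circ\cap\bar y^\perp)+\mathbb R\bar\lambda,\qquad C_2:=(K\cap\bar\lambda^\perp)+\mathbb R\bar y=\mathcal R_K(\bar y)\cap\bar\lambda^\perp .
$$
We have $C_1^\circ=\mathcal K$, hence $\overline{C_1}=\mathcal K^\circ$. Polyhedricity gives $\overline{C_2}=\mathcal K$, and the density follows. For $\bar z=0$, both cones equal $K^\circ\times K$. It remains to show that $C_1\times C_2$ is not closed if $\bar z\ne0$.

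*The case $\bar y\ne0$.* Put $v_\varepsilon:=\min(\bar y,\varepsilon)$ for $\varepsilon>0$. From $0\le v_\varepsilon\le\bar y$ we get $-v_\varepsilon\in C_2$. Moreover,
$$
0<\|v_\varepsilon\|^2=\int_{\{0<\bar y<\varepsilon\}}|\nabla\bar y|^2\,\mathrm dx\to0\qquad\text{as }\varepsilon\searrow0 .
$$
In particular, each set $\{0<\bar y<\varepsilon\}$ has positive measure. Choose $\varepsilon_k\searrow0$ with $\|v_{\varepsilon_k}\|\le2^{-k}$. Then $w:=-\sum_{k\ge1}v_{\varepsilon_k}$ belongs to $\overline{C_2}$. On $\{0<\bar y<\varepsilon_k\}$ we have $w\le-k\bar y$. Hence $w+\beta\bar y\ge0$ fails for every $\beta$, that is, $w\notin C_2$.

*The case $\bar\lambda\ne0$.* Let $x_0\in\Omega$ be a point in the support of the measure $\xi:=-\bar\lambda$. For small $\varepsilon>0$ we define
$$
\langle\xi_\varepsilon,v\rangle:=\int_{B_\varepsilon(x_0)}v\,\mathrm d\xi .
$$
This functional is bounded, since $|\langle\xi_\varepsilon,v\rangle|\le\langle\xi,|v|\rangle$. From $0\le\xi_\varepsilon\le\xi$ we get $\xi_\varepsilon\in C_1$. Points have capacity zero for $d\ge2$, so $\xi(\{x_0\})=0$. The maximum principle and dominated convergence give
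$$
\|\xi_\varepsilon\|^2=\langle\xi_\varepsilon,R\xi_\varepsilon\rangle\le\int_{B_\varepsilon(x_0)}R\xi\,\mathrm d\xi\to0 .
$$
Choose $\varepsilon_k\searrow0$ with $\|\xi_{\varepsilon_k}\|\le2^{-k}$ and set $\nu:=\sum_{k\ge1}\xi_{\varepsilon_k}\in\overline{C_1}$. If $\nu\in C_1$, then $k\,\xi_{\varepsilon_k}\le\nu\le\beta\xi$ for some $\beta$ and all $k$. Testing with a function in $C_c^\infty(B_{\varepsilon_k}(x_0))_+$ which is positive at $x_0$, we find $k\le\beta$ for all $k$. This is a contradiction. ∎

For $d\ge2$ and $\bar z\ne0$, the hierarchy of [Harder, G. Wachsmuth, 2018a, Theorem 5.6] therefore extends to
$$
\mathcal N^{\rm KKT}_{\mathbb K}(\bar z)=\mathcal N^{\rm prox}_{\mathbb K}(\bar z)\subsetneq\mathcal N^{\rm strong}_{\mathbb K}(\bar z)\subset\mathcal N^{\rm M}_{\mathbb K}(\bar z)\subset\mathcal N^{\rm C}_{\mathbb K}(\bar z)\subset\mathcal N^{\rm weak}_{\mathbb K}(\bar z).
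$$

## 5 Hidden convexity in dimension $d\ge2$

In Theorem 4.2, a local inequality implies the global one with the same constant. The reason is that $\|z\|^2+2q(z)$ is a convex function of $z$. We now apply this observation to a larger class of objectives.

### 5.1 Minimization over $\mathbb K$

**Theorem 5.1.** Let $d\ge2$ and $a,b>0$, and let $G:Z\to\mathbb R$ be convex and weakly sequentially continuous. Define
$$
F(z):=G(z)+\frac a2\|y\|^2+\frac b2\|\lambda\|^2,\qquad\bar F(z):=F(z)+\sqrt{ab}\;q(z).
$$

(a) The function $\bar F$ is convex, and $\inf_{\mathbb K}F=\min_{\mathbb D}\bar F$. The minimizers of $\bar F$ on $\mathbb D$ are exactly the weak limits of minimizing sequences for $F$ on $\mathbb K$.

(b) Every local minimizer of $F$ on $\mathbb K$ is global. These minimizers are exactly those minimizers of $\bar F$ on $\mathbb D$ which belong to $\mathbb K$.

(c) For $c>\inf_{\mathbb K}F$, the set $L:=\{z\in\mathbb K\mid F(z)<c\}$ is contractible in the norm topology. Its weak closure is the convex set $\{z\in\mathbb D\mid\bar F(z)\le c\}$.

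*Proof.* The isomorphism $(y,\lambda)\mapsto(\sqrt a\,y,\sqrt b\,\lambda)$ preserves $\mathbb K$ and $\mathbb D$, and it multiplies $q$ by $\sqrt{ab}$. Hence we may assume $a=b=1$. By (2.1),
$$
\bar F(z)=G(z)+\tfrac12\|Tz\|^2 .
$$
Thus $\bar F$ is convex and continuous, and it agrees with $F$ on $\mathbb K$. Lemma 3.4 shows that
$$
F(z_n)\to\bar F(z)\quad\text{for every recovery sequence }\{z_n\}\text{ for }z\in\mathbb D.\tag{5.1}
$$

(a): The function $G$ has a continuous affine minorant, and $q\ge0$ on $\mathbb D$. Hence $\bar F$ is coercive on $\mathbb D$ and attains its minimum there. Clearly $\min_{\mathbb D}\bar F\le\inf_{\mathbb K}F$. By (5.1), equality holds, and a recovery sequence for a minimizer of $\bar F$ is a minimizing sequence for $F$. Conversely, weak limits of minimizing sequences lie in $\mathbb D$ and minimize $\bar F$ by weak lower semicontinuity.

(b): Let $\bar z$ minimize $F$ on $\mathbb K\cap B_r(\bar z)$. By (3.2) and (5.1), $\bar F(z)\ge F(\bar z)=\bar F(\bar z)$ for all $z\in\mathbb D_r(\bar z)$. Thus $\bar z$ is a local, and by convexity a global, minimizer of $\bar F$ on $\mathbb D$. Conversely, a point of $\mathbb K$ which minimizes $\bar F$ on $\mathbb D$ minimizes $F$ on $\mathbb K$.

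(c): Let $M:=\{z\in\mathbb D\mid\bar F(z)<c\}$. This set is non-empty and convex, it contains $L$, and by (5.1) it lies in the weak closure of $L$. Its closure is the weakly closed set $\{z\in\mathbb D\mid\bar F(z)\le c\}$. This proves the second assertion.

Via $\Pi$, the set $L$ is homeomorphic to an open subset of $H^{-1}(\Omega)$. A non-empty, path-connected, open subset of a Banach space is contractible if all its homotopy groups vanish, see [Palais, 1966]. It therefore suffices to show that every continuous map $g:\partial P\to L$ is homotopic to a constant, where $P$ is the closed unit ball of $\mathbb R^k$ and $k\ge1$.

Since $M$ is convex, $g$ has a continuous extension $z:P\to M$. Let $z_n:P\to\mathbb K$ be given by Theorem 3.2 with $\varepsilon=1/n$. Whenever $n_l\to\infty$ and $t_l\to t$ in $P$, the points $z_{n_l}(t_l)$ form a recovery sequence for $z(t)$. Together with the compactness of $P$, this has two consequences.

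First, $z_n(P)\subset L$ for large $n$. Otherwise there would be such sequences with $F(z_{n_l}(t_l))\ge c$, whereas (5.1) gives $F(z_{n_l}(t_l))\to\bar F(z(t))<c$.

Second, $z_n\to g$ uniformly on $\partial P$ in the norm of $Z$. Indeed, if $t_l\to t$ in $\partial P$, then $z(t)=g(t)\in\mathbb K$, and Lemma 3.4 gives $z_{n_l}(t_l)\to g(t)$.

With the Lipschitz retraction $\pi$ from Section 2, we define
$$
H_n(s,t):=\pi\bigl((1-s)\,g(t)+s\,z_n(t)\bigr)\in\mathbb K,\qquad (s,t)\in[0,1]\times\partial P .
$$
Then $H_n(s,t)\to g(t)$ uniformly. Since $g(\partial P)$ is compact and $L$ is open in $\mathbb K$, the map $H_n$ takes values in $L$ for large $n$. Hence $g$ is homotopic in $L$ to $z_n|_{\partial P}$. The latter map extends to $z_n:P\to L$ and is therefore homotopic to a constant. ∎

An affine $G$ yields a statement on the geometry of $\mathbb K$ alone.

**Corollary 5.2.** Let $d\ge2$ and $\hat z\in Z$. Then
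$$
\operatorname{dist}(\hat z,\mathbb K)^2=\min_{y\ge0,\ \lambda\le0}\bigl(\|z-\hat z\|^2-2\langle\lambda,y\rangle\bigr).
$$
Every point of $\mathbb K$ which is locally nearest to $\hat z$ is globally nearest, and every non-empty intersection of $\mathbb K$ with an open ball is contractible.

The complementarity set in $\mathbb R^2$ does not have this property. For $\hat z=(2,-1)$, the point $(0,-1)$ is locally but not globally nearest.

### 5.2 Necessary and sufficient conditions for (1.1)

**Theorem 5.3.** Let $d\ge2$ and let $J$ be of the form (1.5).

(a) Problem (1.6) is convex and solvable, and it has the same optimal value as (1.1). The local minimizers of (1.1) are global, and they are exactly the solutions of (1.6) with $\langle\lambda,y\rangle=0$. For each $c\in\mathbb R$, the set of feasible points of (1.1) with $J<c$ is empty or contractible.

(b) Let $j$ be Fréchet differentiable, let $(\bar y,\bar u,\bar\lambda)$ be feasible for (1.1), and let $(\nu,p)$ be defined by (1.3). For $\kappa\in[0,\alpha)$, the inequality
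$$
J(y,u)\ge J(\bar y,\bar u)+\frac\kappa2\bigl(\|y-\bar y\|^2+\|\lambda-\bar\lambda\|^2\bigr)
$$
holds for all feasible points near $(\bar y,\bar u,\bar\lambda)$ if and only if it holds for all feasible points. This is the case if and only if
$$
p\le(2\alpha-\kappa)\,\bar y,\qquad\nu\le-(2\alpha-\kappa)\,\bar\lambda,\qquad\langle\nu,\bar y\rangle=\langle\bar\lambda,p\rangle=0.\tag{5.2}
$$

Thus (5.2) characterizes optimality for $\kappa=0$ and quadratic growth for $\kappa>0$.

*Proof.* (a): By (2.1), the function $\frac\alpha2\|{-\Delta y}+\lambda-f\|^2$ differs from $\frac\alpha2\|z\|^2-\alpha q(z)$ by a continuous affine function. Hence $F:=\Phi+\alpha q$ has the form required in Theorem 5.1, with $a=b=\alpha$. We have $F=\Phi$ on $\mathbb K$, and $\bar F=\Phi+2\alpha q$ is the objective of (1.6). All claims now follow from Theorem 5.1.

(b): The growth inequality says that $\bar z$ minimizes $F_\kappa:=F-\frac\kappa2\|\cdot-\bar z\|^2$ on $\mathbb K$, locally or globally. Theorem 5.1 applies to $F_\kappa$ with $a=b=\alpha-\kappa$. Hence both versions hold if and only if $\bar z$ minimizes the convex function
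$$
\Phi+(2\alpha-\kappa)\,q-\frac\kappa2\|\cdot-\bar z\|^2
$$
on $\mathbb D$. By (2.4), this is equivalent to $-\Phi'(\bar z)\in\mathcal N^{2\alpha-\kappa}_{\mathbb K}(\bar z)$, which is (5.2). ∎

### 5.3 Two tracking problems

Let $y_d\in L^2(\Omega)$. By the compact embedding $H_0^1(\Omega)\hookrightarrow L^2(\Omega)$, both of the following functionals are admissible in (1.5):
$$
j(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2,\tag{5.3a}
$$
$$
j(y,u)=\tfrac12\|y-Ru-y_d\|_{L^2(\Omega)}^2.\tag{5.3b}
$$

The second choice describes control by the obstacle. Indeed, for $\psi\in H_0^1(\Omega)$ let $v\in H_0^1(\Omega)$ solve
$$
v\ge\psi,\qquad\lambda:=f+\Delta v\le0,\qquad\langle\lambda,v-\psi\rangle=0 .
$$
With $y:=v-\psi$ and $u:=\Delta\psi$, these are the constraints of (1.1), and
$$
J(y,u)=\tfrac12\|v-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|\nabla\psi\|_{L^2(\Omega)}^2 .
$$
For $f=0$, this problem was solved in [Adams, Lenhart, Yong, 1998]. Versions with a source term are studied in [Adams, Lenhart, 2002; Ito, Kunisch, 2007]. Here $f$ is arbitrary and $\psi$ ranges over all of $H_0^1(\Omega)$.

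**Corollary 5.4.** Let $d\ge2$ and let $J$ be given by (1.5) with (5.3a) or (5.3b).

(a) Problem (1.6) has a unique solution. If it satisfies $\langle\lambda,y\rangle=0$, it is the only local minimizer of (1.1). Otherwise (1.1) has no local minimizer.

(b) In the case (5.3a), with $y_d$ and $\alpha$ fixed, the first alternative holds for all $f$ in a dense $G_\delta$ subset of $H^{-1}(\Omega)$.

*Proof.* (a): The state equation gives $y-Ru=R(f-\lambda)$. Hence the quadratic part of $\Phi+2\alpha q$ is
$$
\tfrac12\|y\|_{L^2(\Omega)}^2+\tfrac\alpha2\|Tz\|^2\qquad\text{or}\qquad\tfrac12\|R\lambda\|_{L^2(\Omega)}^2+\tfrac\alpha2\|Tz\|^2,
$$
respectively. Both are positive for $z\ne0$. Thus (1.6) is strictly convex, and Theorem 5.3 applies.

(b): We use a classical argument, cf. [Ekeland, Lebourg, 1976]. For $v\in H^{-1}(\Omega)$, let $y(v)$ be the first component of $\Pi(v)$ and put
$$
e(v):=\tfrac12\|y(v)-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|v\|^2 .
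$$
With $v=u+f$, problem (1.1) is solvable if and only if the supremum
$$
V(f):=\sup_v\bigl(\alpha\,(v,f)_{H^{-1}(\Omega)}-e(v)\bigr)
$$
is attained. The function $V$ is convex and satisfies $V(f)\le\frac\alpha2\|f\|^2$, so it is continuous. A continuous convex function on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set [Asplund, 1968].

Let $f$ belong to this set, and let $v_n$ attain the supremum up to an error $\varepsilon_n\to0$. For all $g\in H^{-1}(\Omega)$,
$$
(\alpha v_n-\nabla V(f),g)_{H^{-1}(\Omega)}\le\varepsilon_n+V(f+g)-V(f)-(\nabla V(f),g)_{H^{-1}(\Omega)} .
$$
Taking the supremum over $\|g\|=t$ gives $\|\alpha v_n-\nabla V(f)\|\le(\varepsilon_n+o(t))/t$. We let $n\to\infty$ and then $t\searrow0$. Thus $\{v_n\}$ converges in norm, and its limit attains the supremum because $e$ is continuous. ∎

The second alternative already occurs for very simple data.

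**Example 5.5.** Let $d\ge2$ and let $\phi\in K\setminus\{0\}$ be a first Dirichlet eigenfunction, $-\Delta\phi=\omega\phi$. We take $y_d=\tau\phi$ with $\tau\in\mathbb R$ and look for the solution of (1.6) in the form $z=(s\phi,-m\phi)$ with $s,m\ge0$. Write $\bar F=\Phi+2\alpha q$.

For (5.3a) with $f=-\phi$, we compute
$$
\bar F_y(z)=\bigl(s-\tau+\alpha(\omega s+m+1)\bigr)\phi,\qquad\bar F_\lambda(z)=\frac\alpha\omega(1-\omega s-m)\,\phi .
$$
The optimality condition $-\bar F'(z)\in(K^\circ\cap y^\perp)\times(K\cap\lambda^\perp)$ is satisfied by
$$
(s,m)=\begin{cases}
(0,\,1)&\text{if }\tau\le2\alpha,\\
\bigl(\tau-2\alpha,\ 1-\omega(\tau-2\alpha)\bigr)&\text{if }2\alpha<\tau<2\alpha+1/\omega,\\
\bigl((\tau-\alpha)/(1+\alpha\omega),\ 0\bigr)&\text{if }\tau\ge2\alpha+1/\omega .
\end{cases}
$$
Complementarity means $sm=0$. Hence (1.1) has a local minimizer if and only if $\tau\notin(2\alpha,2\alpha+1/\omega)$. The point $(\bar y,\bar u,\bar\lambda)=(0,0,-\phi)$ has the multipliers $p=0$ and $\nu=\tau\phi$. It is a KKT point for every $\tau$, but it is locally optimal only for $\tau\le2\alpha$.

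For (5.3b) with $f=\phi$, we obtain
$$
\bar F_y(z)=\alpha(\omega s+m-1)\,\phi,\qquad\bar F_\lambda(z)=\frac1\omega\Bigl(\tau-\frac{1+m}\omega-\alpha(\omega s+m+1)\Bigr)\phi .
$$
Both derivatives vanish for $m=\omega(\tau-2\alpha)-1$ and $s=(1-m)/\omega$. If $1<\omega(\tau-2\alpha)<2$, then $s,m>0$. In this range there is no optimal obstacle in $H_0^1(\Omega)$, not even a locally optimal one.

## 6 Counterexamples

### 6.1 Dimension $d=1$

The implication (c)⇒(b) of Theorem 4.2 holds in every dimension, so KKT multipliers are always proximal normals. The converse fails for $d=1$. In both examples, $\Omega=(-1,1)$.

**Example 6.1.** Let $\bar y(x)=\min(|x|,1-|x|)$ and $\bar\lambda=0$. Fix $\varphi\in C_c^\infty(-\frac12,\frac12)_+$ with $\varphi(0)=1$, and set $w(x):=-|x|^{3/4}\varphi(x)$. Then $w\in H_0^1(\Omega)$. For every $\beta$, the inequality $w+\beta\bar y\ge0$ fails near the origin. Hence $(0,w)\notin\mathcal N^{\rm KKT}_{\mathbb K}(\bar z)$.

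Now let $z\in\mathbb K$. If $|x|\le\frac12$ and $y(x)=0$, then
$$
|x|\le(y-\bar y)(0)-(y-\bar y)(x)\le|x|^{1/2}\,\|y-\bar y\| .
$$
Thus $|x|^{3/4}\le|x|^{1/2}\le\|y-\bar y\|$ at all such points. The measure $-\lambda$ is concentrated on $\{y=0\}$, and we obtain
$$
\langle\lambda,w\rangle\le\|y-\bar y\|\,\langle-\lambda,\varphi\rangle\le\|\varphi\|\,\|y-\bar y\|\,\|\lambda\|\le\frac{\|\varphi\|}2\,\|z-\bar z\|^2 .
$$
Therefore $(0,w)\in\mathcal N^{\rm prox}_{\mathbb K}(\bar z)$.

Local minimizers need not be global either.

**Example 6.2.** Let $\bar y(x)=1-x^2$, $\bar\lambda=0$, $\varphi\in C_c^\infty(\Omega)_+\setminus\{0\}$ and $\tau>0$. We use (1.5) and (5.3a) with $\alpha=1$, $f=\tau\varphi''$ and $y_d=\bar y-\bar y''-f$. Using (2.1) and $Rf=-\tau\varphi$, we find
$$
\Phi(z)-\Phi(\bar z)=\tfrac12\|y-\bar y\|_{L^2(\Omega)}^2+\tfrac12\|z-\bar z\|^2+\tau\langle\lambda,\varphi\rangle\qquad\forall z\in\mathbb K .
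$$
If $z$ is close to $\bar z$, the embedding $H_0^1(\Omega)\hookrightarrow C(\overline\Omega)$ gives $y>0$ on the support of $\varphi$, so the last term vanishes. Hence $\bar z$ is a strict local minimizer for every $\tau$. For large $\tau$, the point $z=(0,-1)\in\mathbb K$ has a smaller objective value.

### 6.2 Tikhonov regularization in $L^2(\Omega)$

Corollary 4.3 (a) needs smoothness of $J$ with respect to the $H^{-1}$ norm of the control. In line with [Bergounioux, Mignot, 2000], it does not extend to $L^2$ control costs.

**Example 6.3.** Let $d\ge1$ and $f=-1$. Choose a non-negative $y_d\in L^{d+2}(\Omega)\setminus L^\infty(\Omega)$. By Stampacchia's estimate, $Ry_d$ is bounded, and after scaling we have $0\le Ry_d\le2$. We minimize
$$
J(y,u)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac12\|u\|_{L^2(\Omega)}^2
$$
over the feasible points of (1.1) with $u\in L^2(\Omega)$.

For such a point, put $v:=R\bigl((u-1)^+\bigr)\ge0$. Since $0\le(y-v)^+\le y$, we have $\langle\lambda,(y-v)^+\rangle=0$. Testing the equation for $y-v$ with $(y-v)^+$ therefore gives $y\le v$. Together with $(u-1)^+\le u^2/4$, this implies
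$$
\int_\Omega y_d\,y\,\mathrm dx\le\int_\Omega(Ry_d)\,(u-1)^+\,\mathrm dx\le\tfrac12\|u\|_{L^2(\Omega)}^2 .
$$
Hence $J(y,u)\ge J(0,0)$, and $(\bar y,\bar u,\bar\lambda)=(0,0,-1)$ is a global minimizer. System (1.3) yields $p=0$ and $\nu=y_d$. The KKT conditions would require $y_d\le\beta$ for some $\beta$, which is false.

## 7 Conclusion

In dimension $d\ge2$, any pair $y\ge0$, $\lambda\le0$ can be made complementary by an oscillation whose squared norm tends to $2|\langle\lambda,y\rangle|$, and no smaller value is possible. This identifies the proximal normals of $\mathbb K$ with the classical KKT multipliers. It also shows that (1.1), with an objective of the form (1.5), has the convex relaxation (1.6) and no non-global local minimizers. We leave three questions open.

- What is the proximal normal cone of $\mathbb K$ for $d=1$? By Example 6.1, it can be larger than the KKT cone.
- Which parts of Theorem 5.3 remain true under pointwise control constraints, or for controls acting on a subdomain?
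- Can the smooth data for which the solution of (1.6) is complementary be described a priori?
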